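# Learning rates of least-square classifiers as a function of the number of kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-kernel classifier selects its kernel from the data. We determine how much can be gained by selecting among $N$ kernels when the loss is the least-square loss. The inputs are uniform on $[0,1]^n$, $n\ge2$, the decision boundary is the graph of a function of smoothness $\alpha>1$, and a Tsybakov noise condition holds. For every $N$ we find, up to powers of $\log m$, the best worst-case excess misclassification error attainable from $m$ examples with any $N$ kernels and any selection rule. When the regression function is bounded away from zero, the rate is
$$\big(m\log^{\alpha-1}(eN)\big)^{-1/n}+m^{-\alpha/(\alpha+n-1)},$$
and the two-layer regularization scheme attains it with suitable kernels. For finite noise exponents there are three regimes, and selection by validation attains the rate. Polynomially many kernels give the same exponent as one kernel, while the minimax exponent requires $\log N$ to be an explicit power of $m$. The lower bound rests on a product theorem for rules that are affine in the labels.

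*Keywords:* Classification algorithm; Multi-kernel regularization scheme; Least-square loss; Misclassification error; Lower bound; Reverse hypercontractivity

## 1. Introduction

We consider binary classifiers produced by least-square regularization with a kernel chosen from the data, and we ask what this choice is worth.

Let $X=[0,1]^n$ with $n\ge2$, let $Y=\{1,-1\}$, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times Y$. Write $f_\rho(x)=\mathbb E(y|x)$ and $f_c=\operatorname{sgn}(f_\rho)$, with $\operatorname{sgn}(0)=1$. A classifier $\mathcal C:X\to Y$ has misclassification error $\mathcal R(\mathcal C)=\operatorname{Prob}\{\mathcal C(x)\neq y\}$ and *excess error*
$$\operatorname{Exc}(\mathcal C)=\mathcal R(\mathcal C)-\mathcal R(f_c)=\int_{\{\mathcal C\ne f_c\}}|f_\rho|\,d\rho_X .$$

Given Mercer kernels $\{K_\sigma:\sigma\in\Sigma\}$ with reproducing kernel Hilbert spaces $\mathcal H_\sigma$, put
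$$f_{\mathbf z,\sigma}=\arg\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m(1-y_if(x_i))^2+\lambda\|f\|_\sigma^2\Big\}.\tag{1.1}$$
The multi-kernel scheme of Wu, Ying and Zhou [20] minimizes over $\sigma$ as well:
$$f_{\mathbf z}=\arg\min_{\sigma\in\Sigma}\min_{f\in\mathcal H_\sigma}\Big\{\frac1m\sum_{i=1}^m(1-y_if(x_i))^2+\lambda\|f\|_\sigma^2\Big\}.\tag{1.2}$$

The motivation is that a union of spaces approximates better than one space. Example 2 of [20] shows this for the least-square loss, by comparing the regularization error of one Gaussian kernel with that of all Gaussians. That comparison leaves two questions open. Does a family of kernels classify better than *every* single kernel? How does the gain depend on the size of the family?

**Definition 1.** An *$N$-kernel classifier* has the form $\operatorname{sgn}(f_{\mathbf z,\sigma(\mathbf z)})$, where $|\Sigma|\le N$ and $\sigma(\mathbf z)\in\Sigma$ is any measurable function of the sample. Each $f_{\mathbf z,\sigma}$ is computed by (1.1), with its own $\lambda>0$, from the sample or from a fixed part of it.

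This covers (1.2) with finite $\Sigma$, cross-validation, and every other way of tuning. We work in the boundary fragment model [10,13,18]. Put $d=n-1$ and write $x=(u,v)\in[0,1]^d\times[0,1]$.

**Definition 2.** Let $\alpha>1$, $0<\zeta\le\infty$ and $0<\Delta<1$. Let $\mathcal G$ consist of the functions $g:[0,1]^d\to[\frac14,\frac34]$ whose partial derivatives up to order $\lceil\alpha\rceil-1$ are bounded by $1$, those of top order being Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $1$. The class $\mathcal P$ consists of all $\rho$ such that $\rho_X$ is uniform, $f_c(u,v)=\operatorname{sgn}(v-g(u))$ for some $g\in\mathcal G$, and
$$\rho_X\{|f_\rho|<\Delta t\}\le t^\zeta\qquad\forall t>0.\tag{1.3}$$
For $\zeta=\infty$, condition (1.3) means that $|f_\rho|\ge\Delta$ almost everywhere.

Our object of study is
$$\mathcal M(m,N)=\inf_{N\text{-kernel classifiers }\mathcal C}\ \sup_{\rho\in\mathcal P}\ \mathbb E\operatorname{Exc}(\mathcal C).$$
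The kernels may thus be designed for $m$, $N$ and $\mathcal P$. Throughout, $c$ and $C$ denote positive constants depending only on $n,\alpha,\zeta,\Delta$, and $m$ exceeds such a constant. Define
$$\theta_1=\frac{1+\zeta}{2+n(1+\zeta)},\qquad \theta_*=\min\Big\{\frac{1+\zeta}{2+\zeta+\zeta d/\alpha},\ \frac{\alpha}{\alpha+d}\Big\},$$
taking limits when $\zeta=\infty$. With $\ell=1+\log N$, put
$$\Psi(m,N)=\min\Big\{\big(m\,\ell^{\alpha-1}\big)^{-\theta_1},\ \big(m\,\ell^{\alpha-1+2\alpha/d}\big)^{-1/(n+2)}\Big\}+m^{-\theta_*}.$$
Here $\theta_*$ is the minimax exponent over all learning algorithms; see [13,18].

**Theorem 1.** *For every $N\ge1$,*
$$c\,(\log m)^{-C}\,\Psi(m,N)\le\mathcal M(m,N)\le C\,\Psi(m,N)\log m .$$

**Corollary 1.** *If $1+\log N=m^{\gamma+o(1)}$ with $\gamma\ge0$, then $\mathcal M(m,N)=m^{-\theta(\gamma)+o(1)}$, where*
$$\theta(\gamma)=\min\Big\{\theta_*,\ \max\Big\{\theta_1\big(1+(\alpha-1)\gamma\big),\ \frac{1+(\alpha-1+2\alpha/d)\gamma}{n+2}\Big\}\Big\}.$$

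Since $\theta(0)=\theta_1<\theta_*$, a family of kernels can beat every single kernel by a power of $m$. To do so it must have at least $\exp(m^{\gamma})$ members for some $\gamma>0$. With polynomially many kernels the exponent is $\theta_1\le1/n$, however smooth the boundary is.

**Example 1.** Let $n=\alpha=2$ and $\zeta=1$. Then
$$\theta(\gamma)=\begin{cases}(1+\gamma)/3,&0\le\gamma\le1/11,\\ (1+5\gamma)/4,&1/11\le\gamma\le9/35,\\ 4/7,&\gamma\ge9/35.\end{cases}$$

For $\zeta<\infty$ our upper bound selects the kernel by validation. For $\zeta=\infty$ the scheme (1.2) itself is nearly optimal, and the lower bound has no logarithmic loss.

**Theorem 2.** *Let $\zeta=\infty$, so that $\Psi(m,N)\asymp(m\ell^{\alpha-1})^{-1/n}+m^{-\alpha/(\alpha+d)}$. Then $\mathcal M(m,N)\ge c\,\Psi(m,N)$. Moreover, there are at most $N$ Mercer kernels for which (1.2) with $\lambda=1$ satisfies*
$$\sup_{\rho\in\mathcal P}\mathbb E\operatorname{Exc}(\operatorname{sgn}f_{\mathbf z})\le C\,\Psi(m/\log m,N).$$

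Earlier analyses of kernel learning give upper bounds for a prescribed family [6,16,20,21]. When $f_\rho$ itself is smooth, Gaussians tuned by validation are already nearly minimax [5]. Here only the boundary is smooth.

A single linear estimator is known to be suboptimal in $L^2$ for spatially inhomogeneous functions [3,7,10]. Approximation by one of $N$ subspaces was studied by Temlyakov [17]. Such bounds do not control the misclassification error, since a poor estimate of $f_\rho$ can have the right sign. Classification lower bounds for one arbitrary kernel have been proved for agnostic learning of large margin half-spaces [2], and by bounding the dimension needed for sign representation [1,8]. The dimension method gives nothing here. Signs of functions from a fixed space of dimension $m$ approximate our Bayes rules within $Cm^{-\alpha/d}$, which is below the minimax rate.

The main difficulty is that the kernel is selected after the labels are seen. We must show that each kernel succeeds only with exponentially small probability, although its prediction at any point may depend on all the labels. Section 3 gives a general tool for this, and Section 4 applies it. The upper bounds are proved in Section 5.

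## 2. The optimization problem for the least-square loss

The lower bound uses only one property of (1.1).

**Definition 3.** A rule $\mathbf z\mapsto f_{\mathbf z}$ is *affine* if $f_{\mathbf z}(x)=w_0(x)+\sum_{i=1}^m w_i(x)y_i$, where the $w_i(x)$ are measurable functions of $(x,x_1,\dots,x_m)$.

For a kernel $K$ with Gram matrix $\mathbf K$, the solution of (1.1) is $\sum_i\big((\mathbf K+m\lambda I)^{-1}\mathbf y\big)_iK(x_i,\cdot)$. This is an affine rule, and it remains one when only a fixed part of the sample is used.

The upper bounds use kernels $K(x,x')=\sum_j\chi_j(x)\chi_j(x')$ built from finitely many bounded measurable *blocks* $\chi_j$, no two of which are nonzero at the same point. Put $A_j=\frac1m\sum_iy_i\chi_j(x_i)$ and $B_j=\frac1m\sum_i\chi_j(x_i)^2$. The problem (1.1) then separates. Its solution and minimal value are
$$\sum_j\frac{A_j}{B_j+\lambda}\chi_j\qquad\text{and}\qquad1-\sum_j\frac{A_j^2}{B_j+\lambda}.\tag{2.1}$$

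Such kernels need not be continuous. By Lusin's theorem, all blocks of a finite family can be made continuous by changing them on one set of measure $m^{-2}$. This changes the expected error by at most $2/m\le2\Psi(m,N)$. We therefore ignore continuity.

## 3. Lower bounds: a general framework

In this section the inputs $x_1,\dots,x_m$ are fixed, and $X$ is partitioned into $M$ sets $X_1,\dots,X_M$, called *columns*.

### 3.1. Scenes and confusions

A *scene* in $X_\nu$ is a triple $\omega=(f,y,x^*)$. It consists of a function $f:X_\nu\to[-1,1]\setminus\{0\}$, a vector $y$ of labels for the inputs lying in $X_\nu$, and a test point $x^*\in X_\nu$. Its *sign* is $\operatorname{sgn}f(x^*)$.

Let $\Pi_\nu$ be a probability distribution on scenes in $X_\nu$, and let $\Pi=\Pi_1\times\dots\times\Pi_M$. A global scene $\omega=(\omega_1,\dots,\omega_M)$ determines a labelled sample $\mathbf z(\omega)$. For a given affine rule, let $\operatorname{Err}(\omega)$ be the number of columns $\nu$ in which $\operatorname{sgn}f_{\mathbf z(\omega)}(x_\nu^*)$ differs from the sign of $\omega_\nu$.

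**Definition 4.** Let $r\ge2$, $D\ge1$ and $a_1,\dots,a_r>0$. An *$(r,D)$-confusion* in $X_\nu$ with weights $a_j$ is a jointly distributed family of scenes $\omega_j^s$, $1\le j\le r$, $s=\pm1$, such that

1. all $2r$ scenes have the same test point, and $\omega_j^s$ has sign $s$;
2. $\sum_ja_j\,y(\omega_j^{+1})=\sum_ja_j\,y(\omega_j^{-1})$;
3. the law of each $\omega_j^s$ has a density $p_j^s$ with respect to $\Pi_\nu$, and $\int (p_j^s)^2\,d\Pi_\nu\le D$.

Conditions 1 and 2 are the classical obstruction to linear separability in threshold logic [4]. Condition 3 says that the obstruction is made of typical scenes.

### 3.2. Resampling

For $0<\eta<1$, let $T_\eta F(\omega)$ be the expectation of $F$ after each coordinate $\omega_\nu$ is independently replaced, with probability $\eta$, by a fresh draw from $\Pi_\nu$. The next lemma is a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [15]. A proof is included in the Appendix.

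**Lemma 1.** *For bounded measurable $F\ge0$, we have $\mathbb E_\Pi\log T_\eta F\ge\eta^{-1}\log\mathbb E_\Pi F^\eta$.*

We use it to keep several correlated copies inside one small set, an idea that appears in [14].

### 3.3. A product theorem

**Theorem 3.** *Suppose that at least $M/2$ columns have $(r,D)$-confusions, all with the same weights. Then every affine rule satisfies*
$$\Pi\Big\{\operatorname{Err}\le\frac{M}{256\,r^2D}\Big\}\le\exp\Big(-\frac{M}{1024\,r^3D}\Big).$$

**Proof.** Let $A$ be the event on the left, and put $\pi=1/(8rD)$.

*Step 1: Truncation.* By Markov's inequality and condition 3, the event $p_j^s(\omega_j^s)>4rD$ has probability at most $1/(4r)$. Condition each confusion on the event that this happens for no pair $(j,s)$. That event has probability at least $1/2$. Afterwards conditions 1 and 2 still hold, and the law of each $\omega_j^s$ is at most $\Pi_\nu/\pi$.

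*Step 2: Correlated copies.* We construct global scenes $\hat\omega_1,\dots,\hat\omega_r$, working independently in each column. In a column with a confusion, with probability $\pi$ we draw the confusion and an independent fair sign $s_\nu$, and use the scenes $\omega_1^{s_\nu},\dots,\omega_r^{s_\nu}$. Otherwise we draw the $j$th scene from the probability measure
$$\big(\Pi_\nu-\pi\operatorname{Law}(\omega_j^{s_\nu})\big)/(1-\pi).$$
In the remaining columns we draw all scenes from $\Pi_\nu$. Each $\hat\omega_j$ then has law $\Pi$.

Obtain $\tilde\omega_j$ from $\hat\omega_j$ by resampling with $\eta=1/r$, independently for each $j$. Jensen's inequality and Lemma 1 give
$$\operatorname{Prob}\{\tilde\omega_j\in A\ \ \forall j\}=\mathbb E\prod_{j=1}^rT_\eta\mathbf 1_A(\hat\omega_j)\ge\exp\big(r\,\mathbb E_\Pi\log T_\eta\mathbf 1_A\big)\ge\Pi(A)^{r^2}.\tag{3.1}$$

*Step 3: Superposition.* Call a column *active* if its confusion was used and none of its $r$ scenes was resampled. Columns with a confusion are active independently, each with probability $\pi(1-1/r)^r\ge\pi/4$.

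Condition on all the randomness except the signs $s_\nu$ of the active columns. By condition 2, the vector $\sum_ja_jy(\tilde\omega_j)$ is then fixed. Since the rule is affine, the function
$$F=\sum_ja_jf_{\mathbf z(\tilde\omega_j)}$$
is fixed too, as are the test points of the active columns. Hence $\operatorname{sgn}F(x_\nu^*)\ne s_\nu$ with probability $1/2$, independently over the active columns. When this happens, at least one of the $r$ classifiers errs at $x_\nu^*$, because the weights are positive.

Thus $\sum_j\operatorname{Err}(\tilde\omega_j)$ dominates a binomial variable with mean at least $\pi M/16$. If every $\tilde\omega_j$ lies in $A$, this sum is at most $\pi M/32$. By Chernoff's bound, the left side of (3.1) is therefore at most $\exp(-\pi M/128)$. The theorem follows. □

## 4. Estimating the error from below

For real $k\ge1$, define
$$e_k=\min\Big\{\big(mk^{(\alpha-1)d}\big)^{-\theta_1},\ \big(mk^{(\alpha-1)d+2\alpha}\big)^{-1/(n+2)}\Big\},\qquad t_k=\max\big\{e_k^{1/(1+\zeta)},\ k^\alpha e_k\big\}.$$
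Then $\Psi(m,N)=e_{\ell^{1/d}}+m^{-\theta_*}$, and
$$mk^{(\alpha-1)d}\,e_k^n\,t_k^2=1,\qquad k^\alpha e_k\le\big(k^{\alpha+d}/m\big)^{1/(n+2)}.\tag{4.1}$$
Also, $e_k$ decreases in $k$, and $e_{Ak}\ge A^{-C}e_k$ for $A\ge1$. By (4.1) and monotonicity, $e_k\le m^{-\theta_*}$ whenever $k^{\alpha+d}\ge m$.

Put $\Lambda=\log m$ if $\zeta<\infty$, and $\Lambda=1$ if $\zeta=\infty$.

**Theorem 4.** *Let $f_{\mathbf z,1},\dots,f_{\mathbf z,N}$ be affine rules. If the integer $k$ satisfies $k^d\ge C\Lambda^3\ell$ and $k^{\alpha+d}\le m$, then*
$$\sup_{\rho\in\mathcal P}\ \mathbb E\min_{1\le\sigma\le N}\operatorname{Exc}(\operatorname{sgn}f_{\mathbf z,\sigma})\ge c\,\Lambda^{-2}e_k .$$

The minimum is inside the expectation. So the bound holds even if the rule is selected with knowledge of both $\mathbf z$ and $\rho$. The proof occupies the rest of this section.

### 4.1. Coordinates and parameters

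Divide $[0,1]^d$ into $M=k^d$ cubes of side $1/k$, with centres $u_\nu$. The columns are the products of these cubes with $[0,1]$. We ignore their boundaries, which are null sets.

Fix $\psi\in C^\infty(\mathbb R^d)$ with $0\le\psi\le1$, positive exactly on $(-\frac12,\frac12)^d$ and equal to $1$ on $[-\frac14,\frac14]^d$. In column $\nu$ use the coordinates
$$\bar u=k(u-u_\nu),\qquad\bar v=\frac{v-1/2}{c_1k^{-\alpha}\psi(\bar u)}.$$
Choose the constant $c_1\le1/16$ so small that the following holds. If in each column we take a graph $\bar v=\xi\cdot\bar u+\xi_0$ with $\|\xi\|_1\le1$ and $|\xi_0|\le3$, these pieces form the graph of a member of $\mathcal G$. Where $\|\bar u\|_\infty\le\frac14$ we have $dx=c_1k^{-\alpha-d}\,d\bar u\,d\bar v$.

Put $h=(1+\Delta)/2$, $\varepsilon=(1-\Delta)/4$ and $q=\lceil2n/\varepsilon\rceil$.

**Lemma 2.** *There are an integer $P\ge2$ and a function $\beta:\{0,\dots,q\}\to[-\varepsilon,\varepsilon]$, depending only on $n$ and $\Delta$, such that*
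$$\mathbb E\,\beta\big(j+\operatorname{Bin}(q-j,1/P)\big)=hj/q\qquad(0\le j<n).$$

**Proof.** Set $\beta(j)=0$ for $j\ge n$. What remains is a linear system for $\beta(0),\dots,\beta(n-1)$, whose matrix tends to the identity as $P\to\infty$. Its right side is bounded by $\varepsilon/2$. □

Let $r_0=2qP^q$. With a small constant $c_2$ to be fixed below, put
$$e=c_2e_k,\qquad\delta=k^\alpha e .$$
By (4.1), $e\le\delta\le c_2$.

If $\zeta=\infty$, put $t=1$. If $\zeta<\infty$, choose an integer $J\ge1$ such that
$$t:=\frac{r_0\,\varepsilon}{16(2^J-1)}\tag{4.2}$$
lies between $\max\{e^{1/(1+\zeta)},\delta\}$ and three times that number, and put $w=\delta/t$. In this case $J\le C\log m$, $w\le1$ and $k^{-\alpha}w\le t^\zeta$. Moreover $t$ is as small as we please when $c_2$ is small.

In both cases (4.1) gives
$$mk^{-\alpha-d}\delta^n\le9c_2^n\,t^{-2}.\tag{4.3}$$

For $1\le a\le q$, let $\xi_a=d^{-1}\big(a/q,(a/q)^2,\dots,(a/q)^d\big)$. Any $n$ of the linear forms $\bar v-\xi_a\cdot\bar u$ are independent, by the Vandermonde determinant. Define
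$$I_a(x)=\lfloor(\bar v-\xi_a\cdot\bar u)/\delta\rfloor\quad(1\le a\le q),\qquad I_0(x)=\lfloor\bar v/w\rfloor\quad(\text{if }\zeta<\infty).$$
The level sets of $I_a$, $a\ge1$, are the *narrow slabs* of direction $a$. Those of $I_0$ are the *wide slabs*.

### 4.2. A random distribution

We now define $\Pi_\nu$. A scene is narrow or wide with probability $1/2$ each. If $\zeta=\infty$, it is always narrow.

*Narrow scenes.* Draw the following independently and uniformly:

- a direction $a\in\{1,\dots,q\}$, an integer $j$ with $|j|\le2/\delta$, and a sign $s$;
- colours $\kappa_b(i)\in\mathbb Z_P$ for $1\le b\le q$ and $i\in\mathbb Z$;
- signs $\kappa_0(i)\in\{\pm1\}$ for $i\in\mathbb Z$.

Let $Z(x)$ be the number of $b\in\{1,\dots,q\}$ with $\kappa_b(I_b(x))=0$. Put $S(x)=s$ if $I_a(x)=j$, and $S(x)=\operatorname{sgn}(I_a(x)-j)$ otherwise. Define
$$f(x)=hS(x)-s\,\beta(Z(x))-s\,\varepsilon\,\kappa_0(I_0(x)),\tag{4.4}$$
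omitting the last term if $\zeta=\infty$. Then $\operatorname{sgn}f=S$ and $\Delta\le|f|\le1$. The *test set* is $\{I_a=j,\ \|\bar u\|_\infty\le\frac14\}$.

*Wide scenes.* Draw an integer $j$ with $0\le j\le1/w$ and a sign $s$, independently and uniformly. Put $f(x)=st$ if $I_0(x)=j$, and $f(x)=\operatorname{sgn}(I_0(x)-j)$ otherwise. The test set is $\{I_0=j,\ \|\bar u\|_\infty\le\frac14\}$.

Given these parameters, the labels are independent with means $f(x_i)$. The point $x^*$ is uniform on the test set and independent of the labels.

The functions of the $M$ columns form the regression function of some $\rho\in\mathcal P$. Indeed, the boundary belongs to $\mathcal G$ by the choice of $c_1$. Also $|f|\ge\Delta$, except on a set of measure at most $k^{-\alpha}w\le t^\zeta$ where $|f|=t$. This gives (1.3). The law of $\rho$ does not depend on the inputs.

### 4.3. Construction of confusions

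Call a column *sparse* if its part $\{\|\bar u\|_\infty\le\frac14,\ |\bar v|\le2\}$ contains at most $8mk^{-\alpha-d}$ inputs.

**Proposition 1.** *If $c_2$ is small enough, all sparse columns have $(r,D)$-confusions with common weights, where $r\le C\Lambda$ and $D\le C$.*

**Proof.** *Step 1: The test point.* Let $B=\{\|\bar u\|_\infty\le\frac18,\ 0\le\bar v<1\}$. For $x^*\in B$, let $H(x)$ be the number of directions $a\ge1$ with $I_a(x)=I_a(x^*)$. Call $\{H\ge n\}$ the *core* of $x^*$. By the independence of the linear forms, the core lies within distance $C\delta$ of $x^*$ in the coordinates $(\bar u,\bar v)$.

In a sparse column, the number of inputs in the core, averaged over $x^*\in B$, is therefore at most $Cmk^{-\alpha-d}\delta^n$. By (4.3) and Markov's inequality, for small $c_2$ the core contains fewer than $t^{-2}$ inputs for at least $7/8$ of the points $x^*\in B$. When $\zeta=\infty$, this means that it contains none.

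When $\zeta<\infty$, we also require $x^*$ to lie in the middle half of its wide slab. At least $1/4$ of $B$ has this property. Since $\delta=tw$ and $t$ is small, the core is then contained in the wide slab $V=\{I_0=I_0(x^*)\}$.

Draw $x^*$ uniformly from the points that meet these requirements. They fill at least $1/8$ of $B$.

*Step 2: The narrow scenes.* Draw one array $\kappa$ as in Section 4.2. For $\iota=(\iota_0,\iota_1,\dots,\iota_q)\in\{\pm1\}\times\mathbb Z_P^q$, define a new array by
$$\kappa_b^\iota(i)=\begin{cases}0,&i=I_b(x^*),\\ \kappa_b(i)+\iota_b,&\text{otherwise},\end{cases}\qquad\kappa_0^\iota(i)=\begin{cases}1,&i=I_0(x^*),\\ \iota_0\kappa_0(i),&\text{otherwise}.\end{cases}$$
For each sign $s$ we take $r_0$ scenes of weight $1$, one for each pair $(a,\iota)$. Its function is (4.4) with $j=I_a(x^*)$ and the array $\kappa^\iota$.

Fix $x$ and let $\iota$ run over all its values. In the $H(x)$ directions where $x$ shares a slab with $x^*$, the colour of $x$ is always $0$. In the other directions all colour patterns occur equally often. Likewise $\kappa_0^\iota(I_0(x))$ averages to $\mathbf 1_V(x)$. Hence the sum of the $r_0$ functions is
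$$F_0(x)+s\,r_0\big(R(x)-\varepsilon\mathbf 1_V(x)\big),\tag{4.5}$$
where $F_0$ does not depend on $s$ and
$$R(x)=hH(x)/q-\mathbb E\,\beta\big(H(x)+\operatorname{Bin}(q-H(x),1/P)\big).$$
We have $|R|\le2$, and $R=0$ off the core by Lemma 2.

If $\zeta=\infty$, we put $V=\emptyset$. Then (4.5) is independent of $s$ at every input, and we go directly to Step 4.

*Step 3: The wide scenes.* For each sign $s$ we add $J$ groups of $16$ wide scenes, with sign $s$ and $j=I_0(x^*)$. The scenes in group $l$ have weight $2^{l-1}$. At an input $x\in V$ we give their labels the mean
$$\mu(x)=st\big(1-R(x)/\varepsilon\big).$$
This differs from the true mean $st$ only on the core, and $|\mu|\le\frac12$ for small $c_2$.

By (4.2), these scenes have total weight $r_0\varepsilon/t$. On $V$ their weighted means thus add up to $sr_0(\varepsilon-R)$, which cancels the second term of (4.5). Off $V$, their labels are deterministic and independent of $s$, and the second term of (4.5) vanishes. So at every input the weighted sum of all label means is independent of $s$.

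*Step 4: The labels.* We turn this equality of means into an equality of sums. The inputs are treated independently. At a given input, draw $U$ uniformly from $[0,1)$ and use it for both signs.

Let $\mu_1,\dots,\mu_{r_0}$ be the means in the narrow scenes. Put $z_j=\sum_{i\le j}(1+\mu_i)/2$ and $z=z_{r_0}$. As in systematic sampling [12], give scene $j$ the label $+1$ exactly when $\lfloor z_j+U\rfloor>\lfloor z_{j-1}+U\rfloor$. This label has mean $\mu_j$, and the number of positive labels is $\lfloor z+U\rfloor$. At an input outside $V$, the number $z$ is independent of $s$, so condition 2 holds there.

At an input in $V$, put $b_l=8(1+\mu)(2^{J-l+1}-1)$ for $1\le l\le J+1$, and define
$$Q_1=\lfloor z+b_1+U\rfloor-\lfloor z+U\rfloor,\qquad Q_l=\lfloor b_l+U\rfloor\quad(l\ge2).$$
Then $\mathbb EQ_l=b_l$, $|Q_l-b_l|<1$ and $Q_{J+1}=0$. The integer $Y_l=Q_l-2Q_{l+1}$ has mean $8(1+\mu)\in[4,12]$ and lies within $3$ of it. Hence $0\le Y_l\le16$.

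Give the label $+1$ to a uniformly chosen set of $Y_l$ scenes in group $l$. Each of these $16$ labels has mean $\mu$. The total weight of all positive labels is
$$\lfloor z+U\rfloor+\sum_{l=1}^J2^{l-1}Y_l=\lfloor z+b_1+U\rfloor .$$
Its mean $z+b_1$ is independent of $s$ by Step 3. This proves condition 2. Condition 1 holds by construction.

*Step 5: The densities.* Work in the coordinates $(\bar u,\bar v)$. Under $\Pi_\nu$, given the type and the direction, the test point has density at least $1/5$ on $B$, and it determines $j$. In our construction its density is at most $C$.

Given $x^*$, each array $\kappa^\iota$ is a uniform array conditioned on $q+1$ entries, an event of probability $1/(2P^q)$. The labels of a narrow scene have the correct conditional law. So each narrow scene has density at most $C$ with respect to $\Pi_\nu$.

In a wide scene, the label means differ from $st$ by at most $2t/\varepsilon$, at fewer than $t^{-2}$ inputs. The conditional likelihood ratio of the labels therefore has second moment at most
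$$\Big(1+\frac{4t^2}{\varepsilon^2(1-t^2)}\Big)^{1/t^2}\le C .$$
This proves condition 3. Finally, $r=r_0$ if $\zeta=\infty$, and $r=r_0+16J$ otherwise. □

### 4.4. Proof of Theorem 4

By Markov's inequality, each column fails to be sparse with probability at most $1/4$. So with probability at least $1/2$, at least half of the columns are sparse. Fix such inputs.

Consider one affine rule. Let $\varphi_\nu$ be the fraction of the test set in column $\nu$ on which its sign differs from $f_c$. Given the parameters and the labels, $\operatorname{Err}$ has mean $\sum_\nu\varphi_\nu$. Markov's inequality, Theorem 3 and Proposition 1 give
$$\Pi\Big\{\sum_\nu\varphi_\nu\le\frac{M}{512\,r^2D}\Big\}\le2\exp\Big(-\frac{M}{1024\,r^3D}\Big)\le\frac1{2N},$$
since $M=k^d\ge C\Lambda^3\ell$.

A narrow test set has measure $c_12^{-d}k^{-\alpha-d}\delta$, and $|f|\ge\Delta$ on it. A wide test set has measure $c_12^{-d}k^{-\alpha-d}w$, and $|f|=t=\delta/w$ on it. In both cases column $\nu$ contributes at least $c\,e\,\varphi_\nu/M$ to the excess error.

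By a union bound, with conditional probability at least $1/2$ all $N$ rules have excess error at least $c\,e/r^2$. This bounds the expected minimum on average over our random $\rho$, and hence for some $\rho\in\mathcal P$. □

## 5. Upper estimates and learning rates

Our kernels are indexed by approximate boundaries $G$. Their blocks are thin cells bent along the graph of $G$, a device familiar from bandelets [11]. We use three standard facts.

First, put $p=d/\alpha$. The covering numbers of $\mathcal G$ in the uniform norm, at radius $\epsilon$, are at most $\exp(C\epsilon^{-p})$ [9]. Hence there is a constant $A$ with the following property. For every integer $k\ge1$ with $k^d\le\ell$, the set $\mathcal G$ has an $Ak^{-\alpha}$-net $\mathcal G_k\subset\mathcal G$ with at most $\min\{N,\exp(k^d)\}$ elements.

Second, if $G,g\in\mathcal G$ and $Q\subset[0,1]^d$ is a cube of side $1/k$, then
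$$\sup_Q|\nabla(G-g)|\le C\Big(k^{1+d}\int_Q|G-g|\,du+k^{1-\alpha}\Big).\tag{5.1}$$
To see this, replace $G-g$ by its Taylor polynomial and use the equivalence of norms on polynomials of bounded degree.

Third, suppose that $E\subset X$ has measure $\mu$ and that $|f_\rho|$ has average $a$ on $E$. Chernoff's bound gives
$$\operatorname{Prob}\Big\{\sum_{x_i\in E}y_if_c(x_i)\le0\Big\}\le\big(1-\mu+\mu\sqrt{1-a^2}\big)^m\le\exp(-m\mu a^2/2).\tag{5.2}$$

Given $G$, an integer $L$ and $\delta>0$, a *cell* is a set
$$\{(u,v):u\in Q,\ j\delta\le v-G(u)<(j+1)\delta\},$$
where $j\in\mathbb Z$ and $Q$ is one of the $L^d$ grid cubes of side $1/L$. It is *complete* if it lies in $X$, and *pure* if $f_c$ is constant on it. The impure cells over $Q$ have total height at most $2\delta+\operatorname{osc}_Q(G-g)$.

### 5.1. Learning rates with validation

**Proposition 2.** *If $\zeta<\infty$, then $\mathcal M(m,N)\le C\,\Psi(m,N)\log m$.*

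**Proof.** Put
$$k=\big\lfloor\min\{\ell^{1/d},m^{1/(\alpha+d)}\}\big\rfloor,\qquad\delta=e_k,\qquad L=\lceil k^{1-\alpha}/\delta\rceil,\qquad r_*=m^{-\theta_*}.$$
Then $\delta\le k^{-\alpha}$ and $\delta\le C\Psi(m,N)$.

For $G\in\mathcal G_k$, the *tube* of $G$ is the union of the cells that meet $\{|v-G(u)|\le Ak^{-\alpha}\}$. The blocks of the kernel $K_G$ are the indicators of these cells, together with the function equal to $\operatorname{sgn}(v-G(u))$ outside the tube and $0$ inside it.

Solve (1.1) with $\lambda=1$ on the first half of the sample, obtaining classifiers $\mathcal C_G$. Select the one with the fewest errors on the second half.

*Step 1: One good candidate.* Take $G\in\mathcal G_k$ with $\|G-g\|_\infty\le Ak^{-\alpha}$. By (5.1), the impure cells have total measure at most $C\delta$. The tube contains incomplete cells only if $k\le C$. In that case they cover measure at most $C(\delta+1/L)\le C\delta$.

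A complete cell has measure $\mu=\delta L^{-d}$, and $m\mu\ge c\,t_k^{-2}$ by (4.1). By (2.1), $\mathcal C_G$ takes a majority vote in each cell of the tube. So by (5.2), a complete pure cell on which $|f_\rho|$ has average $a$ contributes at most $\mu a\exp(-ca^2/t_k^2)$ to the expected excess error.

If $a\le s$, then $|f_\rho|\le2s$ on at least half of the cell. By (1.3), the cells of the tube with $a\le s$ thus have total measure at most $C\min\{s^\zeta,k^{-\alpha}\}$. Summing over $s=2^jt_k$, $j\ge0$, bounds the contribution of all complete pure cells by
$$C\,t_k\min\{t_k^\zeta,k^{-\alpha}\}\le Ce_k .$$

Outside the tube the remaining block equals $f_c$. Let this region have measure $\mu_0$, and let $|f_\rho|$ have average $a_0$ on it. As before, $\mu_0\le Ca_0^\zeta$. By (5.2) the region contributes at most
$$\mu_0a_0\exp(-cm\mu_0a_0^2)\le Cm^{-(1+\zeta)/(2+\zeta)}\le Cr_* .$$
Altogether, $\mathbb E\operatorname{Exc}(\mathcal C_G)\le C\Psi(m,N)$.

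*Step 2: The selection.* Fix the first half of the sample, and let $\tau=\zeta/(1+\zeta)$. Condition (1.3) implies $\rho_X\{\mathcal C\ne f_c\}\le C\operatorname{Exc}(\mathcal C)^\tau$ for every classifier $\mathcal C$ [18].

Outside its tube, $\mathcal C_G$ equals $\operatorname{sgn}(v-G)$, $-\operatorname{sgn}(v-G)$ or $1$. Two candidates $\mathcal C_G,\mathcal C_{G'}$ of the same kind disagree on a set of measure at most $\|G-G'\|_\infty+Ck^{-\alpha}$. So for $0\le j\le j_1:=\lfloor\alpha\log_2k\rfloor$, the set of candidates has a net of radius $C2^{-j}$ in measure, with at most $\exp(C2^{jp})$ elements. At level $j_1$ we take all candidates.

Put $j_0=\min\{j_1,\lfloor\tau\log_2(1/r_*)\rfloor\}$. Link each candidate to $f_c$ through its nearest net points at the levels $j_1,\dots,j_0$. For each link we bound the deviation of the validation error difference from its mean, using Bernstein's inequality and a union bound. The definition of $\theta_*$ gives $r_*^{-p\tau}/m\le r_*^{2-\tau}$. The following estimates hold simultaneously with probability at least $1-1/m$.

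For $j_0<j\le j_1$, a link between levels $j$ and $j-1$ has deviation at most
$$C\Big(\sqrt{2^{j(p-1)}/m}+2^{jp}/m\Big)\le Cr_* .$$
Here $r_*^{-\tau}\le2^j\le m^{\alpha/(\alpha+d)}$, and it suffices to check the inequality at these two endpoints.

The last link, from level $j_0$ to $f_c$, has deviation at most
$$C\sqrt{\big(\operatorname{Exc}(\mathcal C_G)^\tau+r_*^\tau\big)\,r_*^{2-\tau}}+Cr_*\le\tfrac12\operatorname{Exc}(\mathcal C_G)+Cr_* .$$

The selected classifier therefore has excess error at most $3\min_G\operatorname{Exc}(\mathcal C_G)+Cr_*\log m$. Step 1 completes the proof. □

### 5.2. Learning rates for the two-layer scheme

The objective in (1.2) rewards a good fit to $f_\rho$, which is not the same as a good boundary. We arrange that a thin set of inputs decides the selection.

**Proposition 3.** *The upper bound of Theorem 2 holds.*

**Proof.** Put $m'=\Delta^2m/(24\log m)$ and $k=\lfloor\min\{\ell^{1/d},m'^{1/(\alpha+d)}\}\rfloor$. Let $L$ be the largest multiple of $k$ with $L^n\le m'k^{1-\alpha}$, and let $\delta=L^d/m'$. Then $L\ge\frac12m'^{1/(\alpha+d)}$ and
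$$\delta\le k^{1-\alpha}/L\le2\big(m'k^{(\alpha-1)d}\big)^{-1/n}.\tag{5.3}$$

Put $w=k^{\alpha+d}/(2m')\le\frac12$. Let $W$ be the set of $x$ for which the fractional part of $mLu_1$ is less than $w$.

For $G\in\mathcal G_k$, partition $X$ into cells, joining each incomplete cell to the nearest complete cell over the same cube. The joined cells lie near the top or bottom face of $X$, so they are pure. Then remove $W$ from every cell. Each resulting cell $E$ has measure at least $1/(2m')$. The blocks of $K_G$ are
$$\chi_G=\mathbf 1_W\operatorname{sgn}(v-G(u))\qquad\text{and the functions }(2m)^{-1}\mathbf 1_E .$$

*Step 1: The selected boundary.* Let $A_G=\frac1m\sum_iy_i\chi_G(x_i)$, and let $\hat w$ be the fraction of inputs in $W$. By (2.1), the minimal value of (1.1) is $1-A_G^2/(1+\hat w)$, minus a number in $[0,(2m)^{-2}]$. Distinct values of $A_G^2/(1+\hat w)$ differ by at least $1/(2m^2)$. Hence the boundary $\hat G$ selected by (1.2) maximizes $|A_G|$.

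It follows that $\operatorname{sgn}(A_{\hat G})\chi_{\hat G}$ minimizes the empirical error on $W$ among the classifiers $\pm\chi_G$. It equals $\operatorname{sgn}f_{\mathbf z}$ on $W$ unless $A_{\hat G}=0$. In that case both of $\pm\chi_{\hat G}$ are minimizers, and the excess error of $\operatorname{sgn}f_{\mathbf z}$ on $W$ is at most the sum of theirs.

Since $|f_\rho|\ge\Delta$, the variance of an excess loss is at most $\Delta^{-1}$ times its mean. By Bernstein's inequality and a union bound, the largest excess error on $W$ of an empirical minimizer has expectation at most
$$C\big(wk^{-\alpha}+k^d/m\big)\le Cwk^{-\alpha}\le Ck^d/m' .$$

The function $G-g$ is Lipschitz, and $W$ has period $1/(mL)$ in $u_1$. So each of $\pm\chi_G$ has excess error at least $\Delta w(\|G-g\|_1-C/m)$ on $W$. Consequently
$$\mathbb E\|\hat G-g\|_1\le Ck^{-\alpha}.$$

*Step 2: Impure cells.* By (5.1), the impure cells of $\hat G$ have total measure at most
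$$2\delta+CL^{-1}\big(k\|\hat G-g\|_1+k^{1-\alpha}\big).$$
The expectation of this quantity is at most $Ck^{1-\alpha}/L$.

*Step 3: Pure cells.* Fix $G$ and a union of $j$ pure cells, of measure $\mu\ge j/(2m')$. By (5.2), all $j$ majority votes are wrong with probability at most
$$\exp(-m\mu\Delta^2/2)\le m^{-3j}\exp(-m\mu\Delta^2/4).$$
There are at most $m^j$ such unions for each $G$, and at most $\exp(k^d)$ choices of $G$. So with probability at least $1-1/m$, for every $G$ the misclassified pure cells have total measure at most $4k^d/(\Delta^2m)$.

The three steps give $\mathbb E\operatorname{Exc}(\operatorname{sgn}f_{\mathbf z})\le C(k^{1-\alpha}/L+k^d/m')$. By (5.3) and the choice of $k$, this is at most $C\Psi(m/\log m,N)$. □

### 5.3. Proof of the main results

**Proof of Theorems 1 and 2.** The upper bounds are Propositions 2 and 3, since $\Psi(m/\log m,N)\le\Psi(m,N)\log m$.

We recall the classical argument [13,18] that every algorithm has worst-case error at least $cm^{-\theta_*}$. Use the coordinates of Section 4.1. In column $\nu$, let $f_\rho=s_\nu t$ on $\{0\le\bar v<1\}$ and $f_\rho=\operatorname{sgn}\bar v$ elsewhere, with $s_\nu=\pm1$. These distributions belong to $\mathcal P$ both for $t=1$ and for $t=k^{-\alpha/\zeta}$.

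In each case take the least integer $k$ with $mk^{-\alpha-d}t^2\le1$. Changing one sign $s_\nu$ then leaves the Hellinger affinity of the sample laws at least $(1-c_1/m)^m\ge\frac12$. Assouad's lemma [19] gives the lower bound $c\,tk^{-\alpha}$. The two choices of $t$ yield the two exponents in the definition of $\theta_*$.

Now let $k$ be the least integer with $k^d\ge C\Lambda^3\ell$, where $C$ is the constant of Theorem 4. If $k^{\alpha+d}\le m$, that theorem and Section 2 give $\mathcal M(m,N)\ge c\Lambda^{-2}e_k$. Otherwise $e_k\le m^{-\theta_*}$, and the same inequality follows from the classical bound.

Since $e_k\ge c\Lambda^{-C}e_{\ell^{1/d}}$, we obtain $\mathcal M(m,N)\ge c\Lambda^{-C}\Psi(m,N)$. □

Corollary 1 follows by substitution.

## 6. Extensions

The lower bounds hold for selection among any $N$ affine rules. They therefore cover nearest neighbour rules, local polynomials, spectral regularization, and kernels built from the unlabelled inputs.

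They also cover a network whose hidden weights are stored in $b$ bits and trained in any way, provided that its output layer is then fitted by ridge regression. Such a network selects among $2^b$ affine rules. To reach the minimax exponent on $\mathcal P$ with $\zeta=\infty$, it needs $b\ge m^{d/(\alpha+d)-o(1)}$.

Infinite families can be treated if predictions with a very small margin are counted as errors.

**Corollary 2.** *Suppose that the kernels $K_\sigma$, $\sigma\in\Sigma$, are bounded by $1$, and that $N$ of them form an $\epsilon$-net of the family in $C(X\times X)$. Let $0<\lambda\le1$. Then every measurable selection rule satisfies*
$$\sup_{\rho\in\mathcal P}\ \mathbb E\Big[\rho\big\{yf_{\mathbf z,\sigma(\mathbf z)}(x)\le2\epsilon/\lambda^2\big\}-\mathcal R(f_c)\Big]\ge c\,\Lambda^{-C}\,\Psi(m,N).$$

**Proof.** The coefficient vector $(\mathbf K+m\lambda I)^{-1}\mathbf y$ has Euclidean norm at most $1/(\lambda\sqrt m)$. By the resolvent identity, passing to the nearest kernel of the net changes it by at most $\epsilon/(\lambda^2\sqrt m)$. So the solution of (1.1) changes by at most $\epsilon/\lambda+\epsilon/\lambda^2$, uniformly on $X$. The bracket is thus at least the excess error of an $N$-kernel classifier. □

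**Example 2.** Fix $A>0$ and $\lambda\in[m^{-A},1]$. Take the Gaussians $\exp\{-(x-x')^TB(x-x')\}$, where $B$ is positive semidefinite with entries bounded by $m^A$. For $\epsilon=m^{-3A}/2$, they have a net of size polynomial in $m$. However $B$ is learned, the worst-case excess error at margin $m^{-A}$ is at least $m^{-\theta_1-o(1)}$.

The lower bounds rely on the affine dependence of (1.1) on the labels, and we make no claim about other convex losses. We also leave open the exact logarithmic factors, and whether (1.2) itself can attain the rate $\Psi$ when $\zeta<\infty$.

## Appendix A

**Proof of Lemma 1.** First let $M=1$. We may assume $\mathbb EF=1$. We claim that
$$\log\big(\eta+(1-\eta)x\big)\ge\frac{x^\eta-1}{\eta}-\eta(x-1)\qquad(x\ge0).$$
Both sides vanish at $x=1$, and their difference has derivative
$$\frac{1-\eta}{\eta+(1-\eta)x}+\eta-x^{\eta-1}.$$
For $x>1$ this is at least $(1-\eta)/x+\eta-x^{\eta-1}$, which is nonnegative by the weighted arithmetic–geometric mean inequality. For $x<1$ it is at most $0$, because $\eta+(1-\eta)x\ge x^{1-\eta}$ and $x^{\eta-1}\ge1$. This proves the claim. Taking $x=F$ and averaging gives
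$$\mathbb E\log T_\eta F\ge(\mathbb EF^\eta-1)/\eta\ge\eta^{-1}\log\mathbb EF^\eta .$$

For $M>1$, write $T_\eta=T'T''$, where $T'$ acts on the first coordinate and $T''$ on the others. Let $\|F\|''=(\mathbb E''F^\eta)^{1/\eta}$, with the mean taken over the other coordinates. This functional is concave on nonnegative functions. Induction, concavity and the case $M=1$ give, in turn,
$$\mathbb E\log T''T'F\ge\mathbb E'\log\|T'F\|''\ge\mathbb E'\log T'\|F\|''\ge\eta^{-1}\log\mathbb EF^\eta .\qquad\square$$
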